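# OPTIMAL LINEAR ATTENTION FOR LINEAR DYNAMICAL SYSTEMS AT EVERY WINDOW SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines what an optimal linear attention layer computes when it predicts a noisy linear dynamical system (LDS) from windows of $s$ past observations. Vladarean, Zhang and Sra showed that for $s=1$ the optimum is one step of Gradient Descent. They left $s\ge2$ open and proposed a checkerboard pattern for the minimizers. For stable systems and every $s$, we characterize the global minimizers of the nonconvex single-head loss as the context length $T$ grows, with no bound on the weights. Under a stationary start, an explicit corrected gradient step is within $O(T^{-2})$ of the best layer with any number of heads. Under a fixed initial covariance, the optimum can instead use weights of order $T$ and beat every gradient step by a constant, even for scalar systems. For every $s\ge2$, we also give a family of systems whose minimizers all violate the checkerboard pattern. A bound valid at every horizon contains the known $s=1$ theorem as a special case.

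## 1 INTRODUCTION

We study in-context learning (ICL) of sequences generated by

$$x_{t+1}=Ax_t+w_t,\qquad y_t=c^\top x_t+v_t, \tag{1}$$

where the noises $w_t\sim\mathcal N(0,\Sigma_w)$ and $v_t\sim\mathcal N(0,\sigma_v^2)$ are all independent. Each sequence comes from a freshly drawn system $\omega=(A,c)$. One linear attention layer reads $y_1,\dots,y_{T-1}$ through windows of $s$ lags and predicts $y_T$.

Vladarean, Zhang & Sra (2026), henceforth VZS, prove in their Theorem 4.1 that for $s=1$ the optimal head performs one step of Gradient Descent (GD). Their proof relaxes the loss to a convex quadratic and checks that one head attains the relaxed minimum. For $s\ge2$, all $s$ query coordinates must share one value vector, and this constraint has to be analyzed directly. VZS name this case as their main open problem and suggest the stationary regime as an intermediate goal. On the basis of a parity argument and experiments, they hypothesize that the minimizers have checkerboard support.

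Our contributions are as follows.

**C1.** Theorem 4.1 bounds the suboptimality of an explicit gradient head for every $s$ and $T$, under the assumptions of VZS. For $s=1$ the bound is zero, which recovers their result.

**C2.** Theorem 4.2, the main result, treats the single-head problem for every $s$ as $T\to\infty$. It identifies exactly which limiting predictors one head can reach. This determines the limit of the optimal loss and characterizes the limit points of the minimizers.

**C3.** Theorem 4.3 gives the optimal predictor in closed form under a stationary start, with excess loss $O(T^{-2})$. It also gives a criterion under which all optimal weights diverge linearly in $T$.

**C4.** Section 5 shows, for every $s\ge2$, that divergence occurs for scalar systems and that the checkerboard hypothesis is false in general.

## 2 RELATED LITERATURE

**ICL for linear regression with i.i.d. data.** Ahn et al. (2023) and Mahankali et al. (2023) prove that a preconditioned GD step is optimal for one linear attention layer. Lu et al. (2025) study a reduced model whose features are the query multiplied by the gradient and by the label energy. Letey et al. (2026) extend that model to correlated covariates. Our gradient head has the same form, and we determine when this reduction loses nothing on LDS data.

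**ICL and system identification.** The closest work is VZS, whose model and sign symmetry we use. Zhou et al. (2025) use the same tokens for one fixed stationary process. They lift the layer to a linear regression, note the Toeplitz limit of its Gram matrix, and obtain a gap of order $1/T$ to the best linear forecast. Ding et al. (2025) solve the lifted problem for Markov chains and study the hardness of recovering a single head from its solution. Cole et al. (2025) prove a worst-case lower bound for one layer on scalar systems, with weights confined to a fixed ball. None of these works identifies the single-head optimum over random systems for $s\ge2$.

**Linear prediction and polynomial equations.** We borrow three classical tools:

- The Gram matrix of sliding windows is Toeplitz up to boundary terms (Morf et al., 1977).
- Telescoping quadratic forms can be described by two-variable polynomials (Willems & Trentelman, 1998; Kaneko & Fujii, 2000).
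- The symmetric polynomial equation in (5) below was studied by Ježek (1983).

The new algebraic step is Lemma B.3. It describes how $s$ such equations with a common coefficient can degenerate together.

## 3 PROBLEM FORMULATION & ASSUMPTIONS

**Notation.** Let $n=T-s-1\ge1$. Vectors in $\mathbb R^{s+1}$ are indexed from $0$, and vectors in $\mathbb R^s$ by $[s]=\{1,\dots,s\}$. Matrices and tuples of matrices carry the Frobenius inner product and norm. Asymptotic constants may depend on $s$ and on the data distribution.

We identify a vector with the polynomial in $\zeta$ that has its entries as coefficients, starting at degree zero. A square matrix is likewise a polynomial in $(\zeta,\eta)$. Let $\mathcal P_m$ be the real polynomials of degree at most $m$. For $f\in\mathcal P_m$, set

$$f^*(\zeta)=\zeta^mf(1/\zeta),\qquad \mathcal P_m^{\pm}=\{f\in\mathcal P_m:f^*=\pm f\}.$$

For divisibility, elements of $\mathcal P_m$ are treated as binary forms of degree $m$, so a drop in degree counts as a root at infinity. The map $\pi(p)=\zeta^s\big(p(\zeta)+p(1/\zeta)\big)$ is a linear bijection from $\mathcal P_s$ to $\mathcal P_{2s}^+$.

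**Tokens and architecture.** We use the model of VZS, with coordinates listed by increasing lag. The context tokens are $Y_t=(y_t,\dots,y_{t-s})^\top$. Define

$$G=\frac1n\sum_{t=s+1}^{T-1}Y_tY_t^\top,\qquad \hat\gamma=Ge_0,\qquad q=(y_{T-1},\dots,y_{T-s})^\top,\qquad r=(y_s,\dots,y_1)^\top.$$

Thus $q$ is the query and $r$ is the first window. A head has a value vector $b\in\mathbb R^{s+1}$ and a query–key matrix $Z=[z_1,\dots,z_s]\in\mathbb R^{(s+1)\times s}$. A layer $\theta$ with $H$ heads has prediction and loss

$$\hat y_\theta=\sum_{l=1}^H b^{(l)\top}GZ^{(l)}q,\qquad \mathcal L_T(\theta)=\tfrac12\mathbb E(\hat y_\theta-y_T)^2. \tag{2}$$

VZS take $H=1$. We measure weights by $\|\theta\|=\sum_l\|b^{(l)}\|\,\|Z^{(l)}\|$. In our ordering, a head has the *checkerboard* pattern of VZS (their Lemma 4.1) if $b_j=0$ for odd $j$ and $(z_k)_j=0$ for odd $j+k$.

**Coordinates for a layer.** Let $S_k$ be the symmetric part of $\sum_lb^{(l)}z_k^{(l)\top}$. The next lemma is proved in Appendix A.

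**Lemma 3.1.** *There are unique $p_k\in\mathbb R^{s+1}$ and symmetric $K_k\in\mathbb R^{s\times s}$ such that*

$$S_k(\zeta,\eta)=\tfrac12\big(p_k(\zeta)+p_k(\eta)\big)+n(1-\zeta\eta)K_k(\zeta,\eta). \tag{3}$$

*Let $P$ have rows $p_k^\top$ and let $K=(K_k)_{k\in[s]}$. Then $n\|K\|\le s\|\theta\|$ and*

$$\hat y_\theta=q^\top P\hat\gamma+\sum_kq_k\langle K_k,\,qq^\top-rr^\top\rangle. \tag{4}$$

*For one head, moreover, $\|\theta\|\le\sqrt2\,(\|P\|+2n\|K\|)$ and*

$$\pi(p_k)=bz_k^*+b^*z_k. \tag{5}$$

We call $(P,K)$ the *coordinates* of the layer. Through (4), $\mathcal L_T$ is a quadratic function of them.

The head $b=e_0$, $Z=P^\top$ has coordinates $(P,0)$. We call it a *gradient head*. To explain the name, let $\mathcal L_{AR}(w)=\frac1{2n}\sum_{t=s+1}^{T-1}(y_t-\sum_kw_ky_{t-k})^2$ and split $P=[d_0,\,W]$ after its first column. The prediction is then

$$q^\top\big(-W\nabla\mathcal L_{AR}(0)+2\mathcal L_{AR}(0)\,d_0\big).$$

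This is one preconditioned GD step from zero, plus a correction proportional to the initial loss.

**Data distribution.** We consider two initializations.

- A *fixed start*, as in VZS, draws $x_0\sim\mathcal N(0,\Sigma_0)$ independently of $\omega$.
- A *stationary start* requires $\rho(A)<1$ and draws $x_0\sim\mathcal N(0,\Sigma_\infty)$ given $\omega$, where $\Sigma_\infty=\sum_{j\ge0}A^j\Sigma_w(A^\top)^j$.

**Assumption 3.1** (LDS family of VZS). *We have $\Sigma_w\succ0$ and $\sigma_v>0$. The matrices $A$ and $-A$ have the same law. Almost surely, $A$ has simple spectrum and spectral radius $\rho(A)\le1$. The vector $c$ is independent of $A$ and has a density. Each $y_t$ has a finite sixth moment.*

The moment condition, implicit in VZS, makes (2) finite. For limits in $T$ we need a further assumption. Let $\gamma_j=c^\top A^j\Sigma_\infty c+\sigma_v^2\mathbf 1_{j=0}$ and $\gamma=(\gamma_0,\dots,\gamma_s)^\top$.

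**Assumption 3.2** (Stability and diversity). *Almost surely $\rho(A)<1$. The variable $M=\sup_{t\ge0}(1+t)^2\|c^\top A^t\|$ has a finite sixth moment, and $\mathbb E[\gamma\gamma^\top]\succ0$.*

The last condition can fail only if the real eigenvalues of $A$ lie almost surely in one fixed finite set (Appendix A).

## 4 OPTIMAL PARAMETER CONFIGURATIONS

We begin with an arbitrary horizon and then let $T$ grow. The proofs are in Appendix B.

Put $\phi=\hat\gamma\otimes q$, and let $\theta_T$ be the gradient head with

$$\operatorname{vec}P_T=\mathbb E[\phi\phi^\top]^{\dagger}\,\mathbb E[y_T\phi],$$

where $\dagger$ is the pseudoinverse. Define $\Xi_{T,k}=\mathbb E\big[(\hat y_{\theta_T}-y_T)\,q_k\,(qq^\top-rr^\top)\big]$ for $k\in[s]$.

**Theorem 4.1** (Every horizon). *Let Assumption 3.1 hold, with $s\ge1$ and $T\ge s+2$. The head $\theta_T$ is checkerboard, and every layer $\theta$ with any number of heads satisfies*

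$$\mathcal L_T(\theta)\ \ge\ \mathcal L_T(\theta_T)+\tfrac12\mathbb E(\hat y_\theta-\hat y_{\theta_T})^2-\frac sn\|\Xi_T\|\,\|\theta\|. \tag{6}$$

*If $\Xi_T=0$, then $\theta_T$ is a global minimizer and the optimal predictor is almost surely unique. This is always the case for $s=1$. If $\Xi_T\ne0$, two heads do strictly better than $\theta_T$.*

For $s=1$ we get $P_T=\big(0,\ \mathbb E[y_Ty_{T-1}\hat\gamma_1]/\mathbb E[y_{T-1}^2\hat\gamma_1^2]\big)$, which is the minimizer of VZS.

**The limiting loss.** Let $\Gamma=(\gamma_{|i-j|})_{i,j\in[s]}$, $\gamma_+=(\gamma_1,\dots,\gamma_s)^\top$ and $\Gamma^0=\mathbb E[rr^\top\mid\omega]$. Given $\omega$, draw $(y,q)\sim\mathcal N\big(0,(\gamma_{|i-j|})_{i,j=0}^s\big)$ and, independently, $r\sim\mathcal N(0,\Gamma^0)$. Set

$$\mathcal L_\infty(P,K)=\tfrac12\mathbb E\Big(q^\top P\gamma+\sum_kq_k\langle K_k,qq^\top-rr^\top\rangle-y\Big)^2.$$

Define

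$$\operatorname{vec}P^\star=\mathbb E[\gamma\gamma^\top\otimes\Gamma]^{-1}\mathbb E[\gamma\otimes\gamma_+],\qquad \mu=\gamma_+-\Gamma P^\star\gamma,\qquad \Xi_k=\mathbb E[\mu_k(\Gamma^0-\Gamma)]. \tag{7}$$

Let $\theta^\star$ be the gradient head of $P^\star$, and let $\mathcal L^{GD}=\mathcal L_\infty(P^\star,0)$. Lemma B.1 shows that

$$\mathcal L_\infty(P,K)=\mathcal L^{GD}+\langle\Xi,K\rangle+Q(P-P^\star,K), \tag{8}$$

where the quadratic part $Q$ of $\mathcal L_\infty$ is positive definite. The remaining question is which coordinates one head can reach.

**Definition 4.1.** The set $\mathcal C$ consists of all $(P,K)$ such that, for every $k\in[s]$,

$$\begin{aligned}\pi(p_k)&=g\,a_k+f_k\,a_0,\\ 2(1-\zeta\eta)K_k(\zeta,\eta)&=h(\zeta)h(\eta)\big[g(\zeta)f_k(\eta)+f_k(\zeta)g(\eta)\big].\end{aligned} \tag{9}$$

The data shared by all $k$ are an integer $0\le m\le s$, a sign $\tau$, nonzero polynomials $h\in\mathcal P_{s-m}$ and $g\in\mathcal P_m^{\tau}$, and $a_0\in\mathcal P_{2s-m}^{-\tau}$. The remaining data are $f_k\in\mathcal P_m^{-\tau}$ and $a_k\in\mathcal P_{2s-m}^{\tau}$.

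This set depends only on $s$. The case $m=0$ gives exactly the gradient heads.

**Theorem 4.2** (The optimal head for every window size). *Let Assumptions 3.1 and 3.2 hold, with either start and any $s\ge1$. For large $T$ the single-head loss has a global minimizer, and*

$$\lim_{T\to\infty}\ \min_{b,Z}\mathcal L_T(b,Z)=\min_{\mathcal C}\mathcal L_\infty .$$

*The coordinates of global minimizers stay bounded, and all their limit points minimize $\mathcal L_\infty$ over $\mathcal C$. Conversely, every minimizer over $\mathcal C$ is the limit of the coordinates of asymptotically optimal heads. For $H\ge s+1$, the same statements hold with $\mathcal C$ replaced by the whole coordinate space.*

The tensor $\Xi$ correlates the initial transient with the error of the gradient step. It decides whether that step can be improved.

**Theorem 4.3** (Gradient steps and diverging weights). *Keep the assumptions of Theorem 4.2.*

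**(a)** *Suppose $\Xi=0$, as holds under a stationary start. Then*

$$\mathcal L_T(\theta^\star)-\inf_{H,\theta}\mathcal L_T(\theta)=O(T^{-2}). \tag{10}$$

*Every global minimizer, for any $H$, satisfies $\mathbb E(\hat y_\theta-q^\top P^\star\hat\gamma)^2=O(T^{-2})$. Single-head minimizers, rescaled so that $\|b\|=1$, stay bounded, and their limit points solve*

$$bz_k^*+b^*z_k=\pi(p_k^\star),\qquad k\in[s]. \tag{11}$$

*Every solution of (11) can replace $\theta^\star$ in (10). A solution exists for every $b$ coprime to $b^*$.*

**(b)** *For any $\Xi$, layers with $\|\theta\|=o(T)$ satisfy $\liminf\mathcal L_T(\theta)\ge\mathcal L^{GD}=\lim\mathcal L_T(\theta^\star)$.*

**(c)** *If $\Xi\ne0$, two heads reach a limiting loss below $\mathcal L^{GD}$. If*

$$\sum_kp_k^\star(1)\,\Xi_k\ne0, \tag{12}$$

*one head does so too. In that case every single-head global minimizer has $\|\theta\|=\Theta(T)$, and every limit point $b$ of the normalized value vectors shares a root with $b^*$.*

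### 4.1 DISCUSSION

The gain in part (c) comes from a telescoping sum. Suppose the value computes $y_t-y_{t-1}$ and the key computes $n(y_t+y_{t-1})$. Their product averages over the context to $y_{T-1}^2-y_s^2$. Large weights therefore let the head read the beginning of the sequence without positional encoding. Under a fixed start, the first window carries information about the system that is not linear in $\gamma$. The transient can thus change the limiting optimum even when it decays exponentially.

VZS relate the Hessian-dependent terms of their trained heads to Preconditioned Conjugate Gradient. By Lemma 3.1, under Assumption 3.2 a head with fixed weights agrees with a gradient head up to $O(1/T)$ in $L^2$. Its Hessian terms therefore add no predictive power in the limit. Equation (11) also shows how very different weights can perform equally well: when $\Xi=0$, almost every value vector extends to a head that is optimal up to $O(T^{-2})$.

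## 5 EXAMPLES

Both results in this section use a fixed start, so they lie within the model of VZS. They are proved in Appendix C.

**Proposition 5.1** (Scalar systems). *Fix $s\ge2$ and $0<\bar\rho<1$. Let $A$ be uniform on $[-\bar\rho,\bar\rho]$, let $c\sim\mathcal N(0,\epsilon)$, and let $\Sigma_w=\sigma_v^2=1$. For every sufficiently small $\epsilon>0$, condition (12) holds for all initial variances $\Sigma_0$ with at most one exception.*

**Theorem 5.1** (Failure of the checkerboard pattern). *For every $s\ge2$ there are a family satisfying Assumptions 3.1 and 3.2 and a constant $\Delta>0$ with the following property. For all large $T$, every head whose value vector is supported on indices of one parity has loss at least*

$$\min_{b,Z}\mathcal L_T(b,Z)+\Delta.$$

*In particular, no single-head global minimizer is checkerboard.*

This is compatible with the experiments of VZS, which use other families, $T=30$ and weight decay. By Theorems 4.1 and 4.3(b), a checkerboard head remains asymptotically optimal among weights of size $o(T)$.

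## 6 LIMITATIONS & FUTURE DIRECTIONS

For $s\ge2$ our description of the single-head minimizers is asymptotic, and we give no exact formula at finite $T$. When $\Xi\neq0$, the answer is an explicit finite-dimensional program, for which we prove convergence without a rate. Assumption 3.2 excludes eigenvalues drawn uniformly from all of $[-1,1]$, as in the experiments of VZS, so only Theorem 4.1 covers that case. It also remains open whether gradient-based training finds the diverging minimizers.

## REFERENCES

K. Ahn, X. Cheng, H. Daneshmand, S. Sra. Transformers learn to implement preconditioned gradient descent for in-context learning. NeurIPS, 2023.

F. Cole, Y. Zhao, Y. Lu, T. Zhang. In-context learning of linear dynamical systems with transformers: Approximation bounds and depth-separation. arXiv:2502.08136, 2025.

Y. Ding, S. Lu, Y. Lu, T. Nowicki, J. Gao. Optimality and NP-hardness of transformers in learning Markovian dynamical functions. arXiv:2510.18638, 2025.

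L. Isserlis. On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables. *Biometrika* 12, 1918.

J. Ježek. Conjugated and symmetric polynomial equations II: Discrete-time systems. *Kybernetika* 19(3), 1983.

O. Kaneko, T. Fujii. Discrete-time average positivity and spectral factorization in a behavioral framework. *Systems & Control Letters* 39, 2000.

M. Letey, Y. M. Lu, C. Pehlevan, J. Zavatone-Veth. Sequential correlations change in-context learning: Effective context length and architectural mismatch. arXiv:2607.03660, 2026.

Y. M. Lu, M. Letey, J. Zavatone-Veth, A. Maiti, C. Pehlevan. Asymptotic theory of in-context learning by linear attention. *PNAS*, 2025.

A. Mahankali, T. Hashimoto, T. Ma. One step of gradient descent is provably the optimal in-context learner with one layer of linear self-attention. arXiv:2307.03576, 2023.

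M. Morf, B. Dickinson, T. Kailath, A. Vieira. Efficient solution of covariance equations for linear prediction. *IEEE Trans. Acoust. Speech Signal Process.* 25, 1977.

M.-L. Vladarean, X. Zhang, S. Sra. On learning linear dynamical systems in context with attention layers. 2026.

J. C. Willems, H. L. Trentelman. On quadratic differential forms. *SIAM J. Control Optim.* 36, 1998.

Y. Zhou, Y. Wang, S. Goel, A. R. Zhang. Why do transformers fail to forecast time series in-context? arXiv:2510.09776, 2025.

## A SECTION 3 PROOFS

### A.1 PROOF OF LEMMA 3.1

Suppose the right side of (3) vanishes. Setting $\eta=1/\zeta$ gives $\pi(p_k)=0$, so $p_k=0$ and then $K_k=0$. The map $(p_k,K_k)\mapsto S_k$ is therefore injective. Both spaces have dimension $(s+1)(s+2)/2$, so it is bijective. The same substitution gives $\pi(p_k)=2\zeta^sS_k(\zeta,1/\zeta)$, which is (5) for one head.

For $i,j\in[s]$, telescoping gives

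$$n(G_{i-1,j-1}-G_{ij})=q_iq_j-r_ir_j.$$

Hence $\langle S_k,G\rangle=p_k^\top\hat\gamma+\langle K_k,qq^\top-rr^\top\rangle$. Since $\hat y_\theta=\sum_kq_k\langle S_k,G\rangle$, we obtain (4).

Comparing coefficients in (3) gives $n(K_k)_{ij}=-\sum_{l=0}^{s-1}(S_k)_{i+l,j+l}$, where entries out of range are zero. Thus $n\|K\|\le s\|S\|\le s\|\theta\|$.

For one head, $\|S_k\|^2=\frac12\big(\|b\|^2\|z_k\|^2+(b^\top z_k)^2\big)$, so $\|\theta\|\le\sqrt2\|S\|$. Finally, (3) gives $\|S\|\le\|P\|+2n\|K\|$. $\square$

### A.2 THE DIVERSITY CONDITION

Suppose that $p\ne0$ and $p^\top\gamma=0$ almost surely. This reads $p(0)\sigma_v^2+c^\top p(A)\Sigma_\infty c=0$. Since $c$ is independent of $A$ and has a density, for almost every $A$ this is a polynomial identity in $c$. Taking $c=0$ gives $p(0)=0$. Taking $c$ to be a left eigenvector with real eigenvalue $\lambda$ gives $p(\lambda)=0$, because $\Sigma_\infty\succ0$. So the real eigenvalues lie among the roots of $p$.

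## B SECTION 4 PROOFS

### B.1 AUXILIARY RESULTS AND TECHNICAL LEMMATA

We use the theorem of Isserlis (1918): the expectation of a product of jointly Gaussian centered variables is the sum, over all pairings, of the products of the paired covariances.

**Lemma B.1.** *Suppose $\sigma_v>0$ and Assumption 3.2 holds. The coefficients of the quadratics $\mathcal L_T(P,K)$ and $\mathcal L_\infty(P,K)$ differ by $O(1/T)$. The form $Q$ is positive definite, $\mathbb E[\mu\gamma^\top]=0$, and (8) holds.*

**Proof.** *Convergence.* Let $R(t,t')=\mathbb E[y_ty_{t'}\mid\omega]$. Under a stationary start, $R(t+l,t)=\gamma_l$. Under a fixed start,

$$R(t+l,t)=c^\top A^{t+l}\Sigma_0(A^\top)^tc+\sum_{j=0}^{t-1}c^\top A^{j+l}\Sigma_w(A^\top)^jc+\sigma_v^2\mathbf 1_{l=0}.$$

Put $\kappa=C(1+M^2)$ for a large constant $C$, so that $\mathbb E\kappa^3<\infty$. In both cases, for $t\ge1$ and $l\ge0$,

$$|R(t+l,t)|,\ |\gamma_l|\le\kappa(1+l)^{-2},\qquad |R(t+l,t)-\gamma_l|\le\kappa t^{-2}. \tag{13}$$

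Each coefficient of $\mathcal L_T$ is a fixed linear combination of expectations of products of two terms from the list

$$y_T,\qquad q_k\hat\gamma_j,\qquad q_kq_iq_j,\qquad q_kr_ir_j.$$

Expand each $\hat\gamma_j$ as the average of $y_ty_{t-j}$ over $t$. Divide the resulting factors, at most six, into groups:

- the factors from $r$, located at time $s+1$;
- the factors from $(y_T,q)$, located at time $T$;
- one group $y_ty_{t-j}$ for each $\hat\gamma_j$, located at time $t$.

Apply Isserlis' theorem given $\omega$. By (13), a pairing that joins two different groups, located at $t$ and $t'$, contributes $O\big(\kappa^3(1+|t-t'|)^{-2}\big)$. Either one of these locations is averaged over $n$ values, or $|t-t'|=n$. Such pairings therefore contribute $O(\kappa^3/n)$ in total.

The remaining pairings sum to the product of the conditional expectations of the groups. By (13), $\mathbb E[\hat\gamma_j\mid\omega]=\gamma_j+O(\kappa/n)$, and the conditional covariance of $(y_T,q)$ is within $O(\kappa/n^2)$ of its stationary value. The product is thus the corresponding conditional moment of the limiting model, up to $O(\kappa^3/n)$. Now integrate over $\omega$.

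*Definiteness.* If $Q(P,K)=0$, then almost surely

$$\sum_kq_k\big(p_k^\top\gamma+q^\top K_kq-r^\top K_kr\big)=0.$$

Since $\Gamma,\Gamma^0\succeq\sigma_v^2I$, for almost every $\omega$ this is a polynomial identity in $(q,r)$. The monomials $q_kr_ir_j$ force $K=0$. Then $P\gamma=0$ almost surely, so $P=0$.

*Expansion.* The residual $\varepsilon=y-q^\top P^\star\gamma$ has $\mathbb E[\varepsilon q\mid\omega]=\mu$. The definition of $P^\star$ is equivalent to $\mathbb E[\mu\gamma^\top]=0$. Hence the gradient of $\mathcal L_\infty$ in $P$ vanishes at $(P^\star,0)$.

Every entry of $\Gamma$ is an entry of $\gamma$, so $\mathbb E[\mu_k\Gamma_{ij}]=0$ for all $i,j,k$. Isserlis' theorem then gives

$$\mathbb E[\varepsilon q_kq_iq_j]=\mathbb E[\mu_k\Gamma_{ij}+\mu_i\Gamma_{kj}+\mu_j\Gamma_{ki}]=0.$$

The gradient in $K_k$ is therefore $\mathbb E[\varepsilon q_krr^\top]=\mathbb E[\mu_k\Gamma^0]=\Xi_k$. This proves (8). $\square$

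Write $u=(P,K)$. The lemma yields constants $c_1,c_2>0$ such that, for all large $T$,

$$\mathcal L_T(u)\ge c_1\|u\|^2-c_2,\qquad\text{and}\qquad \mathcal L_T\to\mathcal L_\infty\ \text{uniformly on bounded sets}. \tag{14}$$

The next lemma is classical; compare Ježek (1983).

**Lemma B.2.**

*(i) If $f\in\mathcal P_i$ and $g\in\mathcal P_j$ are nonzero and coprime, and $N\ge i+j$, then $\mathcal P_N=f\mathcal P_{N-i}+g\mathcal P_{N-j}$.*

*(ii) If a nonzero $h\in\mathcal P_{s-m}$ is coprime to $h^*$ and $\tau=\pm1$, then $z\mapsto hz^*+\tau h^*z$ maps $\mathcal P_s$ onto $\mathcal P^\tau_{2s-m}$.*

**Proof.** (i) The kernel of $(v,v')\mapsto fv+gv'$ is $\{(gw,-fw):w\in\mathcal P_{N-i-j}\}$. The image therefore has dimension $N+1$.

(ii) The image lies in $\mathcal P^\tau_{2s-m}$. Given $a$ in this space, use (i) to write $a=hv+h^*v'$ with $v,v'\in\mathcal P_s$. Then $z=(v^*+\tau v')/2$ is mapped to $(a+\tau a^*)/2=a$. $\square$

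Let $\mathcal C_n$ be the set of coordinates of single heads when there are $n$ context tokens.

**Lemma B.3.**

*(i) Every limit point of a sequence $u_n\in\mathcal C_n$ lies in $\mathcal C$.*

*(ii) Every point of $\mathcal C$ is the limit of such a sequence.*

**Proof of (i).** Let $u_n\to(P,K)$ along a subsequence. Realize $u_n$ by a head $(b_n,z_{k,n})$ with $\|b_n\|=1$. By Lemma 3.1, the vectors $z_{k,n}/n$ are bounded. Pass to a further subsequence on which $b_n\to b\ne0$ and $z_{k,n}/n\to\bar z_k$. Dividing (3) and (5) by $n$ gives

$$2(1-\zeta\eta)K_k=b(\zeta)\bar z_k(\eta)+\bar z_k(\zeta)b(\eta),\qquad b\bar z_k^*+b^*\bar z_k=0. \tag{15}$$

Write $\pi_{k,n}=\pi(p_{k,n})$ and $\pi_k=\pi(p_k)$. Eliminating $b_n^*$ between two instances of (5) gives

$$\pi_{k,n}\frac{z_{l,n}}n-\pi_{l,n}\frac{z_{k,n}}n=b_n\cdot\frac{z_{k,n}^*z_{l,n}-z_{l,n}^*z_{k,n}}n.$$

The left side converges. Multiplication by $b$ is injective on $\mathcal P_{2s}$ and $b_n\to b$, so the cofactors on the right are bounded. Passing to the limit,

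$$b\ \text{ divides }\ \pi_k\bar z_l-\pi_l\bar z_k\qquad\text{for all }k,l. \tag{16}$$

Let $h\in\mathcal P_{s-m}$ be a greatest common divisor of $b,\bar z_1,\dots,\bar z_s$. Write $b=hg$ and $\bar z_k=hf_k$. Then (15) gives the second line of (9), together with

$$gf_k^*+g^*f_k=0. \tag{17}$$

If $m=0$, this forces $f_k=0$. Then $K=0$, and $(P,0)\in\mathcal C$.

Suppose $m\ge1$. No root of $g$ is common to all the $f_k$. Each root therefore excludes only a proper subspace of real combinations $f=\sum_lt_lf_l$, and we may choose $f$ coprime to $g$. By (17), $g$ divides $g^*f$, and hence divides $g^*$. Since $*$ is an involution, $g^*=\tau g$ for a sign $\tau$. Then (17) gives $f_k^*=-\tau f_k$.

By Lemma B.2(i), there is $a_0\in\mathcal P_{2s-m}$ with $\sum_lt_l\pi_l\equiv fa_0\pmod g$. By (16), $\pi_kf_l\equiv\pi_lf_k\pmod g$. Multiply by $t_l$ and sum over $l$ to obtain

$$f(\pi_k-f_ka_0)\equiv0\pmod g.$$

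As $f$ is coprime to $g$, we have $\pi_k=ga_k+f_ka_0$ for some $a_k\in\mathcal P_{2s-m}$. Average this identity with its image under $*$. This replaces $a_k$ by $(a_k+\tau a_k^*)/2$ and $a_0$ by $(a_0-\tau a_0^*)/2$, which have the symmetries required in Definition 4.1.

**Proof of (ii).** Take data as in (9), and first assume that $h$ is coprime to $h^*$. By Lemma B.2(ii), there are $z_k^0,\beta\in\mathcal P_s$ with

$$h(z_k^0)^*+\tau h^*z_k^0=a_k,\qquad h\beta^*-\tau h^*\beta=a_0.$$

Consider the heads

$$b_n=hg+\beta/n,\qquad z_{k,n}=n\,hf_k+z_k^0.$$

In $b_nz_{k,n}^*+b_n^*z_{k,n}$, the term of order $n$ is $nhh^*(gf_k^*+g^*f_k)=0$. The term of order one is $ga_k+f_ka_0$. Hence $p_{k,n}\to p_k$ by (5). Dividing (3) by $n$ then shows that $K_{k,n}\to K_k$.

For general $h$, choose $h'$ close to $h$ and coprime to $h'^*$. This is possible because their resultant is a polynomial in $h'$ that is nonzero at $h'=1$. Replacing $h$ by $h'$ leaves the first line of (9) unchanged. The bracket in the second line vanishes when $\zeta\eta=1$, so that line defines a tuple $K'$ depending continuously on $h'$. By the first case,

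$$\limsup_n\operatorname{dist}\big((P,K),\mathcal C_n\big)\le\|K-K'\|.$$

Let $h'\to h$. $\square$

### B.2 PROOF OF THEOREM 4.1

Replacing $A$ by $-A$ multiplies $\mathbb E[y_ty_{t'}\mid\omega]$ by $(-1)^{t+t'}$. The law of the sequence is therefore invariant under $y_t\mapsto(-1)^{T-t}y_t$. This is the symmetry behind the parity lemma of VZS.

The transformation fixes $y_T$ and multiplies $q_k\hat\gamma_j$ by $(-1)^{j+k}$. The corresponding diagonal sign matrix commutes with $\mathbb E[\phi\phi^\top]$ and fixes $\mathbb E[y_T\phi]$. It therefore fixes $\operatorname{vec}P_T$. So $(P_T)_{kj}=0$ for odd $j+k$, and $\theta_T$ is checkerboard.

By the normal equations, $\hat y_{\theta_T}-y_T$ is orthogonal to $\phi$. Expanding the square and using (4),

$$\mathcal L_T(\theta)=\mathcal L_T(\theta_T)+\langle\Xi_T,K\rangle+\tfrac12\mathbb E(\hat y_\theta-\hat y_{\theta_T})^2. \tag{18}$$

The bound $\|K\|\le s\|\theta\|/n$ gives (6), and with it the claim for $\Xi_T=0$. For $s=1$, the transformation fixes $\hat y_{\theta_T}-y_T$ and $q_1^2-r_1^2$, while it negates $q_1$. Hence $\Xi_T=0$.

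For $h\in\mathcal P_{s-1}$ and real numbers $\alpha_k$, the head

$$b=(1-\zeta)h,\qquad z_k=n\alpha_k(1+\zeta)h \tag{19}$$

has $P=0$ and $K_k=\alpha_khh^\top$. If $\Xi_T\ne0$, choose $h$ with $h^\top\Xi_{T,k}h\neq0$ for some $k$. Add this head to $\theta_T$, with $\alpha_k=-t\,h^\top\Xi_{T,k}h$. By (18), the loss decreases for small $t>0$. $\square$

### B.3 PROOF OF THEOREM 4.2

For fixed $n$ and $\|b\|=1$, Lemma 3.1 bounds $Z$ in terms of the coordinates. So $\mathcal C_n$ is closed. By (14), a minimizer $u_n$ of $\mathcal L_T$ over $\mathcal C_n$ exists for large $T$. Comparison with the zero head shows that these minimizers are bounded.

Let $u$ be a limit point of $(u_n)$. It lies in $\mathcal C$ by Lemma B.3(i). Given $u'\in\mathcal C$, Lemma B.3(ii) provides $u_n'\in\mathcal C_n$ with $u'_n\to u'$. Along the subsequence defining $u$,

$$\mathcal L_\infty(u)=\lim\mathcal L_T(u_n)\le\lim\mathcal L_T(u_n')=\mathcal L_\infty(u').$$

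Thus every limit point minimizes $\mathcal L_\infty$ over $\mathcal C$, and the minimal values converge. The converse statement follows from Lemma B.3(ii) and (14).

With $s+1$ heads, the choice $b^{(l)}=e_l$, $z_k^{(l)}=S_ke_l$ for $0\le l\le s$ realizes any symmetric $S_1,\dots,S_s$. The same argument then applies to the whole coordinate space. $\square$

### B.4 PROOF OF THEOREM 4.3

**(a)** A stationary start gives $\Gamma^0=\Gamma$, so $\Xi=0$. When $\Xi=0$, (8) shows that $u^\star=(P^\star,0)$ is the unconstrained minimizer of $\mathcal L_\infty$. By Lemma B.1, the unconstrained minimizer $\bar u_T$ of $\mathcal L_T$ satisfies

$$\bar u_T=u^\star+O(1/T),\qquad \mathcal L_T(u)-\mathcal L_T(\bar u_T)=\Theta\big(\|u-\bar u_T\|^2\big), \tag{20}$$

uniformly in $u$. Every layer has loss at least $\mathcal L_T(\bar u_T)$, so taking $u=u^\star$ proves (10).

A global minimizer does at least as well as $\theta^\star$. By (20), its coordinates are $u^\star+O(1/T)$. The features in (4) are bounded in $L^2$, which gives the bound on its prediction. For one head, $K=O(1/T)$ and Lemma 3.1 give $\|\theta\|=O(1)$. Passing to the limit in (5) gives (11).

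Conversely, a fixed solution of (11) has $P=P^\star$ and $\|K\|\le s\|\theta\|/n$, so (20) applies to it. Existence follows from Lemma B.2(ii) with $h=b$, $m=0$ and $\tau=1$.

**(b)** Lemma 3.1 gives $K\to0$. Along any subsequence with bounded loss, (14) bounds the coordinates. Their limit points have the form $(P,0)$, and $\mathcal L_\infty(P,0)\ge\mathcal L^{GD}$ by (8). Also, $\mathcal L_T(\theta^\star)\to\mathcal L^{GD}$ by (14).

**(c)** For two heads, add (19) to $\theta^\star$ and argue as in Appendix B.2, with (8) in place of (18).

For one head, we claim that for every $h\in\mathcal P_{s-1}\setminus\{0\}$ and every $\alpha\ne0$,

$$\big(P^\star,\ (\alpha\,p_k^\star(1)\,hh^\top)_k\big)\in\mathcal C. \tag{21}$$

In Definition 4.1, take $m=1$, $\tau=-1$ and

$$g=1-\zeta,\qquad f_k=\alpha p_k^\star(1)(1+\zeta),\qquad a_0=\frac{1+\zeta^{2s-1}}{2\alpha}.$$

The polynomial $\pi(p_k^\star)-f_ka_0$ lies in $\mathcal P_{2s}^+$ and vanishes at $1$. It therefore equals $ga_k$ for some $a_k\in\mathcal P^-_{2s-1}$. The second line of (9) gives the stated $K_k$, which proves (21).

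At the point (21), expansion (8) reads

$$\mathcal L^{GD}+\alpha\,h^\top\Big(\sum_kp_k^\star(1)\Xi_k\Big)h+O(\alpha^2).$$

Under (12), this is below $\mathcal L^{GD}$ for suitable $h$ and $\alpha$. Every minimizer over $\mathcal C$ then has $K\ne0$.

By Theorem 4.2, the coordinates of optimal heads are bounded, and $\|K\|$ stays away from zero. The two norm bounds of Lemma 3.1 give $\|\theta\|=\Theta(T)$. Finally, in the proof of Lemma B.3(i), $K\ne0$ forces $m\ge1$. The form $g$ then has positive degree and divides both $b$ and $b^*$. $\square$

## C PROOFS FOR SECTION 5

### C.1 PROOF OF PROPOSITION 5.1

Write $A=\lambda$ and $c=\sqrt\epsilon\,\xi$ with $\xi\sim\mathcal N(0,1)$, and put $V=\xi^2/(1-\lambda^2)$. Then $\gamma_j=\mathbf 1_{j=0}+\epsilon V\lambda^j$. Both assumptions hold, with diversity following from Appendix A.2.

Let $\varphi=(\gamma_0,V\lambda,\dots,V\lambda^s)^\top$, and define $B_\epsilon$ by

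$$P^\star=[0,\,I]+\epsilon^2B_\epsilon\operatorname{diag}(1,\epsilon^{-1},\dots,\epsilon^{-1}).$$

Substitution in (7) gives

$$\mu=-\epsilon^2\big(V^2\psi+\Gamma B_\epsilon\varphi\big),\qquad \psi_k=\sum_{l=1}^s\lambda^{|k-l|+l}.$$

The normal equations become $\mathbb E[(V^2\psi+\Gamma B_\epsilon\varphi)\varphi^\top]=0$. Their coefficients are polynomial in $\epsilon$. At $\epsilon=0$ they are nonsingular, because $\Gamma=I$ and $1,V\lambda,\dots,V\lambda^s$ are linearly independent. Let $\Pi$ be the orthogonal projection in $L^2$ onto the complement of these functions. As $\epsilon\to0$, the matrix $B_\epsilon$ converges, and

$$p_k^\star(1)\to1,\qquad -\mu_k/\epsilon^2\to\Pi(V^2\psi_k)\quad\text{in }L^2.$$

Let $\ell$ be the smallest odd integer greater than $s$. Since $s\ge2$, there are times $t,t'\in[s]$ with $t+t'=\ell$. The corresponding entry of $\Gamma^0-\Gamma$ is $\epsilon\lambda^\ell(\Sigma_0\xi^2-V)$. Neither $P^\star$ nor $\mu$ depends on $\Sigma_0$, so this entry of the matrix in (12) is affine in $\Sigma_0$. Its constant term is $\epsilon^3(J+o(1))$, where

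$$J=\mathbb E\big[V^2\Psi\;\Pi(V\lambda^\ell)\big],\qquad\Psi=\sum_k\psi_k.$$

It suffices to show that $J>0$.

Let $U$ be the monic orthogonal polynomial of degree $\ell$ for the weight $(1-\lambda^2)^{-2}$ on $[-\bar\rho,\bar\rho]$. It is odd, so $\lambda^\ell-U$ contains only odd powers of degree at most $s$. The function $VU$ is orthogonal to $1$ by parity, and to $V\lambda,\dots,V\lambda^s$ by construction. Hence $\Pi(V\lambda^\ell)=VU$, and

$$J=15\,\mathbb E\big[(1-\lambda^2)^{-2}FU\big],\qquad F=\frac{\Psi_{\rm odd}}{1-\lambda^2},$$

where $\Psi_{\rm odd}$ is the odd part of $\Psi$.

The polynomial $\Psi$ has nonnegative coefficients and contains the monomial $\lambda$. Thus $F$ is an odd power series whose odd coefficients are all positive. Since $\ell$ is odd, $F^{(\ell)}>0$ on $(-1,1)$.

Let $\tilde F$ be the polynomial of degree less than $\ell$ that interpolates $F$ at the zeros of $U$. These zeros are simple and lie in $(-\bar\rho,\bar\rho)$. By the interpolation remainder formula, $(F-\tilde F)U>0$ away from them. Since $\tilde F$ is orthogonal to $U$, we conclude that $J>0$. $\square$

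### C.2 PROOF OF THEOREM 5.1

**Step 1: a constraint on value vectors of one parity.** Let $D=\operatorname{diag}(1,-1,1,\dots)\in\mathbb R^{s\times s}$. From (3),

$$\sum_i(S_k)_{ii}=p_k(0),\qquad\sum_i(-1)^i(S_k)_{ii}=p_k(0)+2n\langle D,K_k\rangle.$$

If $b$ is supported on one parity, the two left sides agree up to sign. Hence $|\langle D,K_k\rangle|\le|p_k(0)|/n$. Define the subspace

$$\mathcal D=\{(P,K):\langle D,K_k\rangle=0\text{ for all }k\}.$$

By (14), every sequence of such heads has $\liminf\mathcal L_T\ge\min_{\mathcal D}\mathcal L_\infty$. In view of Theorem 4.2, it suffices to find an admissible family and a point $u\in\mathcal C$ with

$$\mathcal L_\infty(u)<\min_{\mathcal D}\mathcal L_\infty. \tag{22}$$

**Step 2: a finite family.** Let $N$ be the shift on $\mathbb R^{s+1}$, so that $Ne_j=e_{j+1}$ for $j<s$ and $Ne_s=0$. In dimension $d=3(s+1)$, set

$$A=\pm\operatorname{diag}(N,N,N),\quad \Sigma_w=\operatorname{diag}(e_0e_0^\top,0,0),\quad\Sigma_0=\operatorname{diag}(I,I,\Lambda),\quad\sigma_v^2=\tfrac12.$$

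Here the sign is fair and $\Lambda=\operatorname{diag}(2+(-1)^j)_{j=0}^s$. The first block is stationary. Reading either of the other blocks with $e_s$ adds independent noise to $y_1,\dots,y_s$ and nothing afterwards. Draw $c$ independently of $A$ as follows.

- With probability $1-\delta$, take $c=(\alpha e_0+\alpha'e_j,\ e_s,\ 0)$. Here $j$ is uniform on $[s]$, $\alpha^2+\alpha'^2=\frac12$, and $\alpha\alpha'=\pm\epsilon$ with a fair sign, for some $0<\epsilon\le\frac14$. Then $\gamma=e_0\pm\epsilon e_j$ and $\Gamma^0-\Gamma=\gamma_0I$.
- With probability $\delta$, take $c=(\alpha e_0+\alpha'e_2,\ 0,\ e_s)$, where $\alpha^2+\alpha'^2=\frac32$ and $\alpha\alpha'=\frac12$. For either sign of $A$, we have $\gamma=2e_0+\frac12e_2$ and $\Gamma^0-\Gamma=\gamma_0I+D$.

Assumption 3.2 holds, so Lemma B.1 applies. Let $\mu'$ be the value of $\mu$ in the second case. Since $\mathbb E[\mu_k\gamma_0]=0$,

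$$\Xi_k=\delta\mu_k'D.$$

The linear term of (8) thus vanishes on $\mathcal D$, and $\min_{\mathcal D}\mathcal L_\infty=\mathcal L^{GD}$.

**Step 3: one head gains.** We choose $\epsilon$ and $\delta$ so that $\nu=\sum_kp_k^\star(1)\mu_k'$ is nonzero.

First take $\delta=0$. The matrix $P^\star$ minimizes

$$\mathbb E\big\|\Gamma^{1/2}(P\gamma-\Gamma^{-1}\gamma_+)\big\|^2.$$

We have $\Gamma=I+O(\epsilon)$ and $\gamma_+=O(\epsilon)$, so this objective is $O(\epsilon^4)$ at $P_0=[0,\,I]$. By the triangle inequality, $\mathbb E\|(P^\star-P_0)\gamma\|^2=O(\epsilon^4)$. Since $\mathbb E[\gamma\gamma^\top]=\operatorname{diag}(1,\epsilon^2/s,\dots,\epsilon^2/s)$, it follows that $P^\star=P_0+O(\epsilon)$.

As $\epsilon\to0$, the number $\nu$ therefore tends to the sum of the entries of $(I-\Gamma)\gamma_+$, evaluated in the second case. There $I-\Gamma$ has nonpositive entries and diagonal $-1$, while $\gamma_+=\frac12e_2$. The limit is at most $-\frac12$.

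Fix a small $\epsilon$, and then, by continuity, a small $\delta>0$, so that $\nu<0$. Now $\sum_kp_k^\star(1)\Xi_k=\delta\nu D\ne0$. By (8), some point $u$ of the form (21) satisfies (22).

**Step 4: meeting Assumption 3.1.** For small $t>0$, make three changes:

- Replace $A$ by $\pm\big(\operatorname{diag}(N,N,N)+t\operatorname{diag}(1,\dots,d)\big)$.
- Add $tI$ to $\Sigma_w$.
- Add to $c$ an independent vector, uniform on the ball of radius $t$.

The new $A$ is triangular with distinct eigenvalues of modulus at most $td<1$, and the new $c$ is bounded and has a density. As $t\to0$, both $\gamma$ and $\Gamma^0$ converge uniformly to their previous values. Hence Assumptions 3.1 and 3.2 hold for small $t$, and the coefficients of $\mathcal L_\infty$ converge to those of the finite family.

The set $\mathcal C$ does not depend on the family, so $u$ still belongs to it. Both sides of (22) are continuous in the coefficients of $\mathcal L_\infty$, the right side because $Q$ is positive definite. Thus (22) persists for small $t>0$. Taking $\Delta$ to be half the difference between its two sides completes the proof. $\square$
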